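# SARD'S THEOREM FOR GENERIC MAPS OF A HILBERT SPACE AND STABILITY OF EXACT PENALTY FOR ALMOST ALL RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maps $g$ from an infinite-dimensional Hilbert space into $R^m$ whose derivatives are uniformly continuous on bounded sets, with the topology of uniform $C^1$ convergence on bounded sets. Sard's theorem is false in this class. We prove that it is true for a generic map in the sense of Baire category. For each $k<m$, the limits of $g$ along bounded sequences on which $Dg$ approaches the operators of rank at most $k$ form a set of Hausdorff dimension at most $k$. Consequently, a generic system of $m$ equality and inequality constraints has an exceptional set of right-hand sides of dimension at most $m-1$. Outside this set, every feasible problem whose objective is coercive and Lipschitz on bounded sets has a stable generalized exact penalty.

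2020 *Mathematics Subject Classification*: 46T20, 58K05, 90C26, 90C31.

*Key words and phrases*: Critical value, Generic property, Hausdorff dimension, Palais-Smale condition, Penalty function.

## 1. INTRODUCTION

Exact penalization, which goes back to Eremin [9] and Zangwill [19], replaces the problem

$$f(x)\to\min\ \text{ subject to }\ g(x)=c$$

by the minimization of $f(x)+\lambda|g(x)-c|$ with one finite coefficient $\lambda$. In infinite dimensions minimizers need not exist. One therefore asks for the generalized exact penalty property: approximate solutions of the penalized problem should lie near approximate solutions of the constrained one.

Zaslavski [20] established this property for one constraint in a Banach space, when $c$ is not a critical value of $g$ and a Palais-Smale condition holds near the level $c$. In [21] he proved that it survives perturbations of $f$, $g$ and $c$. There only the solutions and certain approximate solutions have to be noncritical, and the Palais-Smale condition is retained.

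How often are such hypotheses satisfied? For smooth constraints in finite dimensions, Sard's theorem answers: for almost all $c$, whatever the objective. Without Sard's theorem, calmness is known for almost all $c$ when all constraints are inequalities [6], and for a dense set of feasible $c$ in general [5]. These sets depend on the objective, and no stability is asserted.

In a Hilbert space Sard's theorem fails [14], even for cubic polynomials [3]. Smale's theorem [17] does not help, because a map into $R^m$ is never Fredholm. The positive results are of two kinds.

Sard's theorem holds for maps which are approximated exponentially well by polynomials in finitely many variables; see Lerario, Rizzi and Tiberio [16], who extend work of Yomdin. Also, continuous maps of a separable Hilbert space can be uniformly approximated by smooth maps with few critical values [8], or with no critical points [1, 2]. These approximations do not approximate the derivative (for the space $c_0$ see, however, [12]). They also give no lower bound for it, so they do not exclude Palais-Smale sequences.

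We show that Sard's theorem holds for a generic uniformly smooth map of a Hilbert space into $R^m$, even when the limits along bounded Palais-Smale sequences are counted as critical values. Rank by rank, we obtain the bounds on Hausdorff dimension which are known for $C^\infty$ maps between finite-dimensional spaces [11, 3.4.3]. No compactness or convexity is assumed. For generic constraints it follows that exact penalty is stable at almost all feasible right-hand sides, with one exceptional set for all coercive objectives which are Lipschitz on bounded sets.

The proof has two parts. First we make one value regular by a perturbation of size $\tau^2$, with constants independent of $\tau$. As in [1, 2], the critical points are confined to a set of infinite codimension and then removed, but the need for uniform estimates requires different tools.

Repeating this step for countably many values would only make the critical values nowhere dense, which is compatible with positive measure. In the second part we create a staggered lattice of holes in the set of critical values. We then expand the holes until the remaining values are pressed onto thin neighborhoods of Lipschitz graphs. The shape of a hole depends on the Lagrange multiplier at the critical point. Hence critical points are sorted by their multipliers and treated in a bounded number of rounds, a device similar to Donaldson's coloring argument [7].

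Section 2 states the two theorems and Section 3 collects the tools. Section 4 treats a single value. Sections 5 and 6 contain the proofs of the theorems.

## 2. THE MAIN RESULTS

Let $H$ be an infinite-dimensional real Hilbert space, not necessarily separable. All Hilbert and operator norms are written $|\cdot|$. We denote closed balls by $B(x,r)$ and the distance from a point to a set by $d(x,A)$.

A bounded linear operator $A:H\to R^m$ has singular values $s_1(A)\ge\dots\ge s_m(A)$. Put $\operatorname{sur}A=s_m(A)$. If this number is positive, then $A$ has a right inverse of norm $1/\operatorname{sur}A$.

Let $\mathcal M_m$ be the space of Fréchet differentiable maps $g:H\to R^m$ such that $Dg$ is uniformly continuous on bounded sets. We give it the topology of uniform convergence of $g$ and $Dg$ on bounded sets. This topology is completely metrizable.

For $g\in\mathcal M_m$, $R>0$ and $0\le k<m$, let $K_k(g,R)$ be the set of $c\in R^m$ for which some sequence satisfies

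$$(2.1)\qquad z_i\in B(0,R),\qquad g(z_i)\to c,\qquad s_{k+1}(Dg(z_i))\to0 .$$

This set is compact. It contains $g(z)$ whenever $|z|\le R$ and $Dg(z)$ has rank at most $k$.

**Theorem 2.1.** There is an everywhere dense $G_\delta$ set $\mathcal F_m\subset\mathcal M_m$ such that for each $g\in\mathcal F_m$ and each $k=0,\dots,m-1$ the set $\bigcup_{R>0}K_k(g,R)$ has Hausdorff dimension at most $k$. In particular, the critical values of $g$ have Lebesgue measure zero.

**Remark 2.1.** The bound $m-1$ is attained on a nonempty open subset of $\mathcal M_m$. Write $H=R^{m-1}\oplus H'$ and let $g$ be close to the map $(t,x')\mapsto(t,|x'|^2)$. For small $t$, minimize $g_m$ over the points of $B(0,1)$ at which $(g_1,\dots,g_{m-1})=t$. By Lemma 3.1 below, there are such points near the origin, so a minimizing sequence eventually lies in $B(0,1/2)$. By the same lemma, $\operatorname{sur}Dg\to0$ along it. Thus $K_{m-1}(g,1)$ projects onto a neighborhood of the origin of $R^{m-1}$.

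Now fix $0\le l\le m$ and consider the problem

$$(P)\qquad f(x)\to\min\ \text{ subject to }\ g_i(x)=c_i\ \ (i\le l),\qquad g_i(x)\le c_i\ \ (i>l).$$

Its residual and its penalty function are

$$(2.2)\qquad \rho(x)=\sum_{i\le l}|g_i(x)-c_i|+\sum_{i>l}\max\{g_i(x)-c_i,0\},\qquad \psi_\lambda=f+\lambda\rho .$$

**Theorem 2.2.** There is an everywhere dense $G_\delta$ set $\mathcal G\subset\mathcal M_m$ such that for each $g_0\in\mathcal G$ there is a set $\mathcal E\subset R^m$ of Hausdorff dimension at most $m-1$ with the following property.

Let $c_0\notin\mathcal E$, and assume that the constraints given by $(g_0,c_0)$ have a feasible point. Let $\phi:[0,\infty)\to R^1$ increase to infinity, let $f_0\ge\phi(|\cdot|)$ be Lipschitz on bounded sets, and let $M>0$. Then there exist $R,\alpha,\lambda_0>0$ for which the next assertion is true.

Suppose that

- $|c-c_0|\le\alpha$, $\lambda\ge\lambda_0$ and $\delta\in[0,1]$;
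- $g:H\to R^m$, and on $B(0,R)$ the map $g-g_0$ is $\alpha$-Lipschitz and bounded by $\alpha$;
- $f\ge\phi(|\cdot|)$ on $H$, and on $B(0,R)$ the function $f-f_0$ is $M$-Lipschitz and bounded by $M$.

If $\psi_\lambda(x)\le\inf\psi_\lambda+\delta$, then $(P)$ has a feasible point $y$ such that $|y-x|\le\delta$ and $f(y)\le\psi_\lambda(x)$.

**Remark 2.2.** The perturbations allowed in Theorem 2.2 include those of the type considered in [21], and they need not be smooth. The Hilbert structure and the uniform continuity of $Dg_0$ are used in the proofs. We make no claim for other Banach spaces or for stronger topologies.

## 3. AUXILIARY RESULTS

We write $C^{1,1}$ for the class of bounded maps on $H$ with bounded Lipschitz derivative, and put

$$D^+h(z;w)=\limsup_{t\to0+}\,[h(z+tw)-h(z)]/t .$$

The first lemma is a form of the theorem of Graves [13].

**Lemma 3.1.** *Let $A$ be a bounded linear operator between Hilbert spaces with a right inverse of norm at most $C$. If $\Phi-A$ is $(2C)^{-1}$-Lipschitz on $B(z,2C|\Phi(z)|)$, then $\Phi$ has a zero in this ball.*

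**Lemma 3.2.** *Let $h:H\to R^1$ be bounded and $L$-Lipschitz, and let $r>0$. There is an $L$-Lipschitz function $h_r$ with $8L/r$-Lipschitz gradient such that for all $z,w\in H$:*

(a) *$h_r(z)$ lies between the infimum and the supremum of $h$ on $B(z,r)$;*

(b) *$\langle\nabla h_r(z),w\rangle\le\sup\{D^+h(z';w):z'\in B(z,r)\}$.*

*Proof.* Put $t=r/(8L)$ and

$$h_r(z)=\sup_{y}\inf_{y'}\big[h(z+y+y')+|y'|^2/(4t)-|y|^2/(2t)\big].$$

By the theorem of Lasry and Lions [15], $\nabla h_r$ exists and is $1/t$-Lipschitz. The extrema may be restricted to $|y|\le2tL$ and $|y'|\le4tL$, so that $|y+y'|\le3r/4$. The formula is monotone in $h$, preserves constants, and commutes with translations and with the addition of constants. This gives the other assertions. ■

By (a), two sets at positive distance are separated by a $C^{1,1}$ function with values in $[0,1]$ which equals $0$ on one set and $1$ on the other. By (b), applied after cutting off outside a large ball, $C^{1,1}$ maps are dense in $\mathcal M_m$.

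**Lemma 3.3.** *Let $Y\subset H^n$ be bounded and let $\theta>0$. There is a map $W$ from $Y$ into the linear isometries of $H$ into itself, Lipschitz in the operator norm, such that $|W(y_1,\dots,y_n)^*y_i|\le\theta$ for all $i$.*

*Proof.* Let $n=1$. Benyamini and Sternfeld [4] proved that the unit sphere of $H$ is a Lipschitz retract of the unit ball. Hence there is a Lipschitz map $\nu$ from $H$ to the unit sphere with $\nu(y)=y/|y|$ for $|y|\ge\theta$.

Take $N$ so large that consecutive points $b_j=\nu(jy/N)$, $0\le j\le N$, are at distance at most $1$ for all $y\in Y$. The symmetry in the line spanned by $b_{j-1}+b_j$ sends $b_{j-1}$ to $b_j$. The product $U(y)$ of these symmetries is Lipschitz in $y$ and sends $\nu(0)$ to $\nu(y)$. Put $W(y)=U(y)W_0$, where $W_0$ is an isometry of $H$ onto $\nu(0)^\perp$.

For $n>1$, let $W'$ serve $y_1,\dots,y_{n-1}$ and take $W'\,W(W'^*y_n)$. ■

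The next lemma provides a bounded function whose Hessian is definite on an infinite-dimensional subspace at every point, with uniform bounds. We use the parallel transport map, whose homogeneity is familiar from the work of Terng and Thorbergsson [18].

**Lemma 3.4.** *There exist a smooth function $q:H\to[-1,1]$ with $|D^iq|\le1$ for $i=1,2,3$, a unit vector $e$, a Lipschitz map $y$ from $H$ to its unit sphere, and operators $j_\pm(\zeta):H\to H$ of norm at most $4$ which are Lipschitz in $\zeta\in H$, with the following property. If $b_1,b_2$ are orthogonal to $e$ and $y(\zeta)$, and $w=j_+(\zeta)b_1+j_-(\zeta)b_2$, then*

$$(3.1)\qquad \langle D^2q(\zeta)w,w\rangle=(1-q(\zeta))^2|b_1|^2-(1+q(\zeta))^2|b_2|^2 .$$

*Proof.* Let $\mathfrak s$ be the space of skew-adjoint Hilbert-Schmidt operators on $H$. The space $L^2([0,1],\mathfrak s)$ is isometric to $H$, so we may use it as the domain of $q$. For $\zeta$ in this space, solve $U_\zeta'=\zeta U_\zeta$, $U_\zeta(0)=I$. The operators $U_\zeta(s)$ are orthogonal. Fix a unit vector $e$ and put

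$$y(\zeta)=U_\zeta(1)^*e,\qquad q(\zeta)=\langle e,y(\zeta)\rangle,\qquad (R_\zeta w)(s)=U_\zeta(s)^*w(s)U_\zeta(s).$$

Then $R_\zeta$ is an orthogonal operator, and differentiation shows that $U_{\zeta+w}=U_\zeta U_{R_\zeta w}$. Hence $|U_{\zeta+w}(s)-U_\zeta(s)|\le|w|$ and

$$q(\zeta+w)=\langle U_{R_\zeta w}(1)e,y(\zeta)\rangle .$$

Expanding the right-hand side in iterated integrals gives $|D^iq|\le1$ for all $i$.

Write $(b\wedge b')z=\langle b',z\rangle b-\langle b,z\rangle b'$. Regarding this operator as a constant function of $s$, put

$$j_\pm(\zeta)b=R_\zeta^{-1}\big(b\wedge(e\mp y(\zeta))\big).$$

For $w$ as in the statement, $R_\zeta w$ is a constant $X$, and

$$Xe=(1-q)b_1+(1+q)b_2,\qquad Xy=-(1-q)b_1+(1+q)b_2 .$$

The second derivative of $q(\zeta+tw)=\langle \exp(tX)e,y\rangle$ at $t=0$ is $-\langle Xe,Xy\rangle$. This is (3.1). ■

We also need a classical positive definite kernel on hyperbolic space (see [10]).

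**Lemma 3.5.** *There is a smooth map $\Psi$ from $H\times(0,\infty)$ to the unit sphere of $H$ such that $|D^i\Psi(\xi,s)|\le Cs^{-i}$ for $i=1,2$, and*

$$(3.2)\qquad \Delta:=|\Psi(\xi,s)-\Psi(\xi',s')|\le1\quad\text{implies}\quad|\xi-\xi'|\le3s\Delta .$$

*Proof.* Put $w=(2\xi,\,|\xi|^2+s^2-1)/(|\xi|^2+s^2+1)$ and $\Psi=(1-|w|^2)^{1/2}\bigoplus_{n\ge0}w^{\otimes n}$. The Hilbert sum of the tensor powers of $H\times R^1$ is isometric to $H$. Summing a geometric series gives

$$\langle\Psi(\xi,s),\Psi(\xi',s')\rangle=\frac{2ss'}{|\xi-\xi'|^2+s^2+s'^2}.$$

This kernel is invariant under translations of $\xi$ and dilations of $(\xi,s)$, which gives the bounds on derivatives. If $t=|(\xi,s)-(\xi',s')|/s$ and $\Delta\le1$, the formula yields $t^2\le2\Delta^2(1+t)$. Hence $t\le3\Delta$. ■

We now treat a model problem. Let $N\subset H$, $G:N\to R^1$ and $p:N\to H$ be arbitrary. Let $T$ be a closed subspace with orthogonal projection $P$. A point $x_0\in N$ is called *$(L,\theta)$-flat along $T$* if for all $\xi,\xi'\in N\cap B(x_0,1)$ and all $w\in T$ with $|w|\le1$,

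$$(3.3)\qquad |p(\xi')-p(\xi)|\le L|\xi'-\xi|,\qquad |G(\xi')-G(\xi)-\langle p(\xi),\xi'-\xi\rangle|\le L|\xi'-\xi|^2,$$

$$(3.4)\qquad d(\xi'-\xi,T)\le\theta|\xi'-\xi|,\qquad d(\xi+w,N)\le\theta|w|,$$

$$(3.5)\qquad |p(x_0)|\le L|Pp(x_0)|+\theta .$$

The following proposition makes zero a regular value of $G(x)+|v|^2$ on $N\times H$.

**Proposition 3.1.** *For each $L\ge1$ and $\epsilon>0$ there exist $\theta,\eta>0$ such that every triple $(N,G,p)$ admits an $\epsilon$-Lipschitz function $h:H\times H\to[-\epsilon,\epsilon]$ with the following property. If $x_0$ is $(L,\theta)$-flat along $T$, $z_0=(x_0,v_0)$ and*

$$(3.6)\qquad \big|G(x_0)+|v_0|^2+h(z_0)\big|\le\eta,$$

*then there is $(w,b)\in T\times H$ of norm at most $1$ such that*

$$(3.7)\qquad \langle p(x_0),w\rangle+2\langle v_0,b\rangle+D^+h(z;(w,b))\le-\eta\quad\text{for all }z\in B(z_0,\eta).$$

*Proof.* It suffices to find $h$ whose supremum norm and Lipschitz constant are bounded in terms of $L$. Indeed, we can then apply the result to $(N/\delta,\ \delta^{-2}G(\delta\,\cdot),\ \delta^{-1}p(\delta\,\cdot))$ with a small $\delta$, and use $\delta^2h(\cdot/\delta)$, $\delta\theta$ and $\delta^2\eta$.

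We choose a large number $a$ depending on $L$, and then small $\theta$ and $\eta$. The constants $C$ and those in $O(\cdot)$ depend only on $L$. The constants $C_a$ may also depend on $a$.

**Step 1. Definition of $h$.** Put $\sigma=\min\{1,\ |G|+\max\{|p|-1,0\}\}$. On the set $N_+=\{\sigma>0\}$ put

$$\beta=G/\sigma-G,\qquad \varphi(\xi)=a\Psi(\xi,\sigma(\xi)/a).$$

Then $|\beta|\le1$. Let $\pi$ be the nearest point projection onto $B(0,3a)$, and define

$$h(x,v)=\min\Big\{8a^2,\ \inf_{\xi\in N_+}\big[\beta(\xi)+a^{10}|x-\xi|^2+a^2-2\langle\pi v,\varphi(\xi)\rangle\big]\Big\}.$$

The bracket exceeds $8a^2$ unless $|x-\xi|\le4a^{-4}$. Thus $|h|\le8a^2$, and $h$ is $8a^6$-Lipschitz in $x$ and $2a$-Lipschitz in $v$.

Let $x_0,v_0$ be as in the statement. If $|v_0|\ge2a$, then $(w,b)=(0,-v_0/|v_0|)$ satisfies (3.7). So assume that $|v_0|<2a$.

We have $h(z_0)\le6a^2$. If $\sigma(x_0)>0$, this is seen by taking $\xi=x_0$. Otherwise $G(x_0)=0$ and it follows from (3.6). Hence for $z=(x,v)\in B(z_0,2\eta)$,

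$$h(z)+|v|^2=\inf_{\xi\in N_+}\Lambda(\xi,z),\qquad \Lambda(\xi,z)=\beta(\xi)+a^{10}|x-\xi|^2+|v-\varphi(\xi)|^2 .$$

**Step 2. Approximate minimizers are close to each other.** Call $\xi\in N_+$ *active* if $\Lambda(\xi,z_0)\le h(z_0)+|v_0|^2+a^{-4}$. Active points lie in $B(x_0,4a^{-4})$. If $\eta$ is small, then for $z\in B(z_0,\eta)$ the infimum above may be taken over active points.

For an active $\xi$ define $d=d(\xi)\ge0$ by $d^2=\Lambda(\xi,z_0)-\beta(\xi)$. By (3.6),

$$(3.8)\qquad |G(x_0)+\beta(\xi)+d^2|\le2a^{-4}.$$

Since $|p|<2$ wherever $\sigma<1$, (3.3) shows that $\sigma$ is $(2+3L)$-Lipschitz on $N\cap B(x_0,1)$.

If $|p(x_0)|\ge3$, then $\sigma=1$ and $\beta=0$ on $N\cap B(x_0,1/L)$. If $|p(x_0)|<3$, let $\xi$ be active, write $\sigma=\sigma(\xi)$, and let $\xi'\in N$ satisfy $\Delta=|\xi'-\xi|\le\sigma/a$. Then (3.3) and (3.8) give

$$(3.9)\qquad G(\xi)/\sigma=-d^2+O(a^{-4}),$$

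$$(3.10)\qquad \beta(\xi')-\beta(\xi)=(\sigma^{-1}-1)\langle p(\xi),\xi'-\xi\rangle+O\big((d^2+a^{-4})\Delta/\sigma+\Delta^2/\sigma^2\big).$$

Fix an active point $\xi_0$ and put $\sigma_0=\sigma(\xi_0)$, $d_0=d(\xi_0)$. We claim that every active $\xi$ satisfies

$$(3.11)\qquad |\xi-\xi_0|\le C\sigma_0a^{-2}\min\{1,\ d+a^{-2}\}.$$

This is clear if $\sigma_0=1$. If $\sigma_0<1$, then $|p(x_0)|<3$ and $|G(x_0)|\le2$, so $d,d_0\le2$ by (3.8). Since $|\varphi(\xi)-\varphi(\xi_0)|\le d+d_0$, (3.2) gives

$$|\xi-\xi_0|\le3\sigma_0a^{-2}(d+d_0).$$

Both points are active, so (3.10) implies $|d^2-d_0^2|\le Ca^{-2}(d+d_0)+a^{-4}$. Therefore $|d-d_0|\le Ca^{-2}$, and (3.11) follows. In particular, $\sigma_0/2\le\sigma(\xi)\le2\sigma_0$.

**Step 3. The direction.** If $|p(x_0)|\ge1/2$, put $\nu=-Pp(x_0)/|Pp(x_0)|$. By (3.5),

$$\langle p(x_0),\nu\rangle\le-|p(x_0)|/(2L).$$

If $|p(x_0)|<1/2$, put $\nu=0$. In this case $|G|\ge\sigma$ at every active point, so $d^2\ge1/2$ by (3.9). In both cases define

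$$\xi^*=\xi_0+a^{-3}\sigma_0\nu,\qquad \varphi^*=a\Psi(\xi^*,\sigma_0/a),\qquad w=P(\xi^*-x_0),\qquad b=\varphi^*-v_0 .$$

Let $\xi$ be active and put $\varrho=a^{-2}\min\{1,d+a^{-1}\}$. Then $|\xi^*-\xi|\le C\sigma_0\varrho$. By (3.4), for $t\in(0,1]$ there is $\xi_t\in N$ such that

$$\xi_t=\xi+t(\xi^*-\xi)+O(t\theta\sigma_0\varrho).$$

This point belongs to $N_+$.

Expand $a\Psi$ at $(\xi,\sigma(\xi)/a)$, using Lemma 3.5. In the expansion of $\varphi(\xi_t)$, the change of the second argument contributes $O(ta\varrho)$. The error in $\xi_t$ contributes $O(t\theta a^2\varrho)$, and the quadratic remainder is $O(t^2a^3\varrho^2)$. The same bounds with $t=1$ hold for $\varphi^*$. Since $a^2\varrho\le1$ and $\theta\le1/a$,

$$\varphi(\xi_t)=(1-t)\varphi(\xi)+t\varphi^*+O(ta\varrho).$$

Consequently, for $z=(x,v)\in B(z_0,\eta)$,

$$(3.12)\qquad\begin{aligned}x+tw-\xi_t&=x-\xi-t(x_0-\xi)+O(t\theta),\\ v+tb-\varphi(\xi_t)&=v-\varphi(\xi)-t(v_0-\varphi(\xi))+O(ta\varrho).\end{aligned}$$

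**Step 4. The decrease.** We have

$$(3.13)\qquad \langle p(x_0),w\rangle+\frac{\beta(\xi_t)-\beta(\xi)}t\le-\frac{|\nu|}{8La^3}+C(a^{-2}d^2+a^{-2}d+a^{-4})+C(\theta+t).$$

Indeed, if $|p(x_0)|\ge3$, the left-hand side is at most $|p(x_0)|\,(4a^{-4}-a^{-3}/(2L))$. Otherwise, by (3.10) and (3.11), it equals $a^{-3}\sigma_0\langle p(x_0),\nu\rangle/\sigma(\xi)$ up to the stated errors.

By (3.12) and (3.13), if $a$ is large,

$$\begin{aligned}&\langle p(x_0),w\rangle+t^{-1}\big[\Lambda(\xi_t,z+t(w,b))-\Lambda(\xi,z)\big]\\ &\qquad\le-2d^2+C(a^{-1}d^2+a^{-2}d+a^{-4})-\frac{|\nu|}{8La^3}+C_a(\eta+\theta+t)\\ &\qquad\le-d^2+Ca^{-4}-\frac{|\nu|}{8La^3}+C_a(\eta+\theta+t)\\ &\qquad\le-\frac1{10La^3}+C_a(\eta+\theta+t).\end{aligned}$$

In the last line we used that $|\nu|=1$ or $d^2\ge1/2$. Take the infimum over active $\xi$ and let $t\to0$. For small $\eta$ and $\theta$, the left-hand side of (3.7) is then at most $-1/(20La^3)$. Since $|(w,b)|\le4a$, it remains to divide $(w,b)$ by $4a$. ■

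## 4. PERTURBATION AT ONE VALUE

Fix $k\ge0$, a $C^{1,1}$ map $F:H\to R^k$ and $\gamma>0$. Put $\Omega_\gamma=\{z:\operatorname{sur}DF(z)\ge\gamma\}$. Where $DF(z)$ is onto, the gradient of a function $u$ has a unique decomposition

$$\nabla u(z)=p[u](z)+DF(z)^*\ell[u](z),\qquad p[u](z)\in\ker DF(z),\quad \ell[u](z)\in R^k .$$

For $u\in C^{1,1}$, the tangential gradient $p[u]$ and the multiplier $\ell[u]$ are bounded and Lipschitz on $\Omega_\gamma$. If $k=0$, then $\Omega_\gamma=H$, $p[u]=\nabla u$, and all conditions involving $F$ are omitted.

**Proposition 4.1.** *There exist $C_0,\eta_0,\tau_0>0$, depending only on $F$ and $\gamma$, with the following property. Let $u$ and $\nabla u$ be $1$-Lipschitz, let $(t,c)\in R^k\times R^1$, and let $0<\tau\le\tau_0$. Then there is a function $h$ with $|h|\le C_0\tau^2$, $|\nabla h|\le C_0\tau$ and $C_0$-Lipschitz gradient such that*

$$(4.1)\qquad \tau^{-2}|u+h-c|+\tau^{-1}|p[u+h]|\ge\eta_0\quad\text{on }\Omega_\gamma\cap F^{-1}(t).$$

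*Proof.* We use a small number $\theta$ and a much smaller number $\mu$ depending on it, and we put $\tau_0=\mu^2$. The constants in $O(\cdot)$ never depend on $\theta,\mu,\tau,u,t,c$.

**Step 1. Rescaling.** Define

$$\hat F(z)=\frac{F(\tau z)-t}{\tau},\qquad \bar q(z)=q(\mu z),\qquad G_0(z)=\frac{\mu\,(u(\tau z)-c)}{\tau^2}+\frac{2\bar q(z)}{\mu^2}.$$

Let $\Pi(z)$ be the orthogonal projection onto $\ker D\hat F(z)$. Put $p_0=\Pi\nabla G_0$ and $S(z)=2D^2q(\mu z)$.

On the set $\{\operatorname{sur}D\hat F\ge\gamma/4\}$ the maps $D\hat F$ and $\Pi$ are $O(\tau)$-Lipschitz, while $|\nabla G_0|\le3\mu/\tau$. Hence on a ball of fixed radius with center $z_0$ contained in this set,

$$(4.2)\qquad z\mapsto p_0(z)-\Pi(z_0)S(z_0)z\quad\text{is }O(\mu)\text{-Lipschitz}.$$

**Step 2. Directions of convexity and concavity.** Apply Lemma 3.3 to the vectors $e$, $y(\mu z)$ and $j_\pm(\mu z)^*\nabla\hat F_i(z)$, $1\le i\le k$. Identifying the domain of $W$ with $H^3$, we obtain isometries $W_0(z),W_+(z),W_-(z)$ with mutually orthogonal ranges. With $j_\pm$ evaluated at $\mu z$, put

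$$J_0=\frac{\Pi j_+W_0}{1-\bar q},\qquad J_+=\frac{\Pi j_+W_+}{1-\bar q},\qquad J_-=\frac{\Pi j_-W_-}{1+\bar q}.$$

Each field is considered where $\operatorname{sur}D\hat F\ge\gamma/4$ and its denominator is at least $1/8$. It is bounded by an absolute constant, and it is $\theta^2$-Lipschitz if $\mu$ is small. The factor $\Pi$ changes it only by $O(\theta)$. By (3.1),

$$(4.3)\qquad J^*SJ=2E+O(\theta)$$

in each of the following three cases. In each case we also fix a Lipschitz function $\chi_1:[-1,1]\to[0,1]$.

- Case $0$. Here $J=(J_0,J_+,J_-)$ and $E=\operatorname{diag}(I,I,-I)$. We take $\chi_1=1$ on $[-\frac12,\frac12]$ and $\chi_1=0$ outside $(-\frac34,\frac34)$.
- Case $+$. Here $J=J_+$ and $E=I$. We take $\chi_1=1$ on $[-1,-\frac12]$ and $\chi_1=0$ on $[-\frac14,1]$.
- Case $-$. Here $J=J_-$ and $E=I$, and $G_0,p_0,S$ are replaced by their negatives. We take $\chi_1=1$ on $[\frac12,1]$ and $\chi_1=0$ on $[-1,\frac14]$.

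Choose Lipschitz functions $\chi_2,\chi_3$ with values in $[0,1]$. Let $\chi_2$ vanish on $[0,\gamma/2]$ and equal $1$ on $[\gamma,\infty)$. Let $\chi_3$ equal $1$ on $[0,1]$ and vanish on $[2,\infty)$. The function

$$\chi=\chi_1(\bar q)\,\chi_2(\operatorname{sur}D\hat F)\,\chi_3(\theta|p_0|)$$

is $O(\theta)$-Lipschitz on $H$. Put $\Sigma=\{\hat F=0,\ \operatorname{sur}D\hat F\ge\gamma\}$.

**Claim.** *Let $L_*\ge0$ and $\epsilon\in(0,1]$. There are $\eta,L^*>0$ such that the following holds in each of the three cases, for all small $\theta$. Suppose that $|\nabla h_*|\le1$, that $\nabla h_*$ is $L_*$-Lipschitz, and that $|J^*\nabla h_*|\le L_*\theta$ on the domain of $J$. Put $G=G_0+h_*$. Then there is a function $h$ such that:*

(a) *$|h|\le\epsilon$, $|\nabla h|\le\epsilon$, $\nabla h$ is $L^*$-Lipschitz, and $h=0$ at distance greater than $1$ from $\{\chi>0\}$;*

(b) *in Case $0$, $|J_\pm^*\nabla h|\le L^*\theta$ on the domain of $J_\pm$;*

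(c) *$|G+h|+|\Pi\nabla(G+h)|\ge\eta$ on $\Sigma\cap\{\chi_1(\bar q)=1\}$.*

We prove the Claim in Steps 3 and 4, where constants may also depend on $L_*$.

**Step 3. Construction of $h$.** On the domain of $J$ put

$$v(z)=\tfrac12EJ(z)^*p_0(z),\qquad x(z)=z-J(z)v(z),\qquad p=\Pi\nabla G,\qquad N=\{\hat F=0,\ v=0\}.$$

Let $v^1$ be the first of the three components of $v$ in Case $0$, and let $v^1=v$ otherwise.

Fix an absolute constant $R\ge2\sup|J|^2+5$. Let $z_0$ be at distance at most $2$ from $\{\chi>0\}$. For small $\theta$, the ball $B=B(z_0,R)$ lies in the domain of $J$, and $|p_0|\le3/\theta$ on $B$. From now on $J,S,\Pi$ without an argument are evaluated at $z_0$. Put $V=\frac12EJ^*S$ and $Q=I-JV$. By (4.2), (4.3) and the equality $\Pi J=J$,

$$(4.4)\qquad VJ=I+O(\theta),\quad QJ=O(\theta),\quad\text{and }v-V,\ x-Q\text{ are }O(\theta)\text{-Lipschitz on }B.$$

Apply Proposition 3.1 to $(N,G,p)$, with the constant $L=O(1)$ found in Step 4 and with a sufficiently small fixed multiple of $\epsilon$. Denote its output by $\hat h,\hat\theta,\hat\eta$. The function

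$$h^\circ(z)=\chi(z)\,\hat h(x(z),v^1(z)),$$

extended by zero, is $\epsilon$-Lipschitz and bounded by $\epsilon$.

Let $h=(h^\circ)_r$ be given by Lemma 3.2. We take $r,\eta\in(0,1)$ small in comparison with $\hat\eta$ and independent of $\theta$. Then (a) holds. In Case $0$, (4.4) gives $D^+h^\circ(z;J_\pm b)=O(\theta)|b|$ on $B(z_0,1)$. Thus (b) follows from Lemma 3.2(b).

**Step 4. Proof of (c).** Suppose that (c) fails at $z_0$. Then $|p_0(z_0)|\le3$, so $\chi(z_0)=1$, and $v_0=v(z_0)$ satisfies $|Jv_0|\le R-5$. The maps $p$ and $v$ are $O(1)$ on $B$. By the hypothesis on $h_*$,

$$(4.5)\qquad J^*p(z)=2Ev(z)+O(\theta),\qquad z\in B.$$

In Case $0$, (4.5) and (b) show that the last two components of $v_0$ are $O(\eta+\theta)$. So in all cases

$$(4.6)\qquad \langle Ev_0,v_0\rangle=|v_0^1|^2+O(\eta+\theta).$$

Put $\Phi=(\hat F,v)$, $A=(D\hat F(z_0),V)$ and $T=\ker A$. Since $D\hat F(z_0)J=0$ and $VJ=I+O(\theta)$, the operator $A$ has a right inverse of norm $O(1)$. The map $\Phi-A$ is $O(\theta)$-Lipschitz on $B$, and therefore $\Phi(z_0-Jv_0)=O(\theta)$. Lemma 3.1 gives a point

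$$x_0\in N,\qquad x_0=z_0-Jv_0+O(\theta).$$

We check that $x_0$ is $(O(1),O(\theta))$-flat along $T$. Let $\xi,\xi'\in N\cap B$.

The maps $p$ and $\nabla G$ are $O(1)$-Lipschitz on $B$. Also $\nabla G(\xi)=p(\xi)+D\hat F(\xi)^*\ell$ with $\ell=O(1/\tau)$, and $D\hat F(\xi)(\xi'-\xi)=O(\tau)|\xi'-\xi|^2$. This proves (3.3).

Next, $A(\xi'-\xi)=O(\theta)|\xi'-\xi|$. If $\xi\in B(x_0,1)$, $w\in T$ and $|w|\le1$, then $\Phi(\xi+w)=O(\theta)|w|$. With Lemma 3.1 this proves (3.4).

Finally, write $\bar p=p(x_0)$. We have $AQ\bar p=O(\theta)$, so $Q\bar p$ is within $O(\theta)$ of $T$. By (4.5), $J^*\bar p=O(\theta)$. Therefore

$$|\bar p|^2=\langle\bar p,Q\bar p\rangle+O(\theta)|\bar p|\le|Q|\,|P\bar p|\,|\bar p|+O(\theta)|\bar p|,$$

which is (3.5).

We now compare the values at $z_0$ and $x_0$. Choose $\ell$ so that $\mathcal L=G-\langle\ell,\hat F\rangle$ has gradient $p(z_0)$ at $z_0$. Then $\nabla\mathcal L=O(1)$ on $B$, and $J^*\nabla\mathcal L=2Ev+O(\theta)$ there. Moreover, $v(z_0-sJv_0)=(1-s)v_0+O(\theta)$. Integrating over $s\in[0,1]$ and using (4.6), we get

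$$(4.7)\qquad G(z_0)-G(x_0)=\mathcal L(z_0)-\mathcal L(x_0)=|v_0^1|^2+O(\eta+\theta).$$

To compare the gradients, let $w\in T$ and $|w|\le1$. By (4.2) and the equality $Vw=0$,

$$\langle p_0(z_0)-p_0(x_0),w\rangle=\langle SJv_0,w\rangle+O(\theta)=O(\theta).$$

The function $z\mapsto h_*(z)-h_*(z-Jv_0)$ is $O(\theta)$ on $B(z_0,1)$ and has a $2L_*$-Lipschitz gradient. So its gradient at $z_0$ is $O(\sqrt\theta)$. It follows that

$$(4.8)\qquad \langle p(z_0)-p(x_0),w\rangle=O(\sqrt\theta).$$

For $z\in B(z_0,r)$ the point $(x(z),v^1(z))$ is within $O(r+\theta)$ of $(x_0,v_0^1)$. By (4.7) and Lemma 3.2(a),

$$G(x_0)+|v_0^1|^2+\hat h(x_0,v_0^1)=O(\eta+r+\theta).$$

With our choice of $r$ and $\eta$, and with $\theta$ small, Proposition 3.1 provides a pair $(w,b)$ satisfying (3.7) for $\hat h$ and $\hat\eta$.

Put $\bar w=w+Jb$, where in Case $0$ we read $b$ as $(b,0,0)$. Then $\Pi\bar w=\bar w$, $Q\bar w=w+O(\theta)$ and $V\bar w=b+O(\theta)$. Relations (3.7), (4.4), (4.5) and (4.8) give

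$$\langle p(z_0),\bar w\rangle+D^+h^\circ(z;\bar w)\le-\hat\eta+O(\sqrt\theta),\qquad z\in B(z_0,r).$$

By Lemma 3.2(b), $\langle\Pi\nabla(G+h)(z_0),\bar w\rangle\le-\hat\eta/2$. Since $|\bar w|=O(1)$ and $\eta$ is small in comparison with $\hat\eta$, this is a contradiction. The Claim is proved.

**Step 5. Conclusion.** Apply the Claim in Case $0$ with $h_*=0$ and $\epsilon=1$. We obtain $h_0$ and constants $\eta_1,L^*$.

By (b), we may next apply the Claim in Case $+$ with $h_*=h_0$, and in Case $-$ with $h_*=-h_0$. In both cases take $L_*=L^*$ and $\epsilon=\eta_1/8$. Denote the resulting functions by $h_+$ and $-h_-$. None of the constants depends on $\theta$, so we can fix $\theta$, and then $\mu$, to serve all three applications.

Let $G_1=G_0+h_0+h_++h_-$. On $\Sigma\cap\{|\bar q|\le\frac12\}$ we have $|G_1|+|\Pi\nabla G_1|\ge\eta_1/2$. Near $\{\bar q\le-\frac12\}$ the function $h_-$ vanishes, and near $\{\bar q\ge\frac12\}$ the function $h_+$ vanishes. By (c), $|G_1|+|\Pi\nabla G_1|$ therefore has a positive lower bound on $\Sigma$ which depends only on $F$ and $\gamma$. The required function is

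$$h(z)=\mu^{-1}\tau^2\,\big(2\mu^{-2}\bar q+h_0+h_++h_-\big)(z/\tau).\qquad ■$$

## 5. PROOF OF THEOREM 2.1

We keep the notation of Section 4. The next lemma treats all values at once, on a set where the multiplier is almost constant. It is essential that $C_1$ does not depend on $u$.

**Lemma 5.1.** *There is $C_1$, depending only on $F$ and $\gamma$, with the following property. Let $u\in C^{1,1}$, $\ell_0\in R^k$, $0<\epsilon'\le\epsilon$, and let $n\ge2$ be an integer. Let $Z\subset\Omega_{2\gamma}$ be a set on which $|\ell[u]-\ell_0|\le\epsilon$. Then for all small $\kappa>0$ there exist $w\in C^{1,1}$ and $O(1/\kappa)$ functions $\Gamma_\nu:R^k\to R^1$, with Lipschitz constants $O(1)$, such that:*

(a) *$|w|=O(\kappa)$ on $H$, while $|\nabla w|\le C_1\epsilon$ and $|p[w]|\le C_1\epsilon'$ on $Z$;*

(b) *if $z\in Z$ and $|p[u+w](z)|\le\kappa^{n+1}$, then $|(u+w)(z)-\Gamma_\nu(F(z))|\le\kappa^n$ for some $\nu$.*

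*The constants in $O(\cdot)$ may depend on all the data except $\kappa$.*

*Proof.* Subtracting $\langle\ell_0,F\rangle$ from $u$, we may assume that $\ell_0=0$. Dividing $u,\epsilon,\epsilon'$ by one constant, we may assume that $u$ and $\nabla u$ are $1$-Lipschitz. This is harmless for (b), because we shall obtain the bound $O(\kappa^{n+1})$ there. Below, $C$ depends only on $F$ and $\gamma$. Put $\tau=\sqrt\kappa$.

Choose a $C^{1,1}$ function $\chi:H\to[0,1]$, independent of $\kappa$, which on $\Omega_{2\gamma}$ equals $0$ where $|p[u]|\le\epsilon'$ and equals $1$ where $|p[u]|\ge2\epsilon'$. Then

$$(5.1)\qquad |p[u]|\le2\epsilon'\quad\text{and}\quad|\nabla u|\le(2+\sup|DF|)\epsilon\qquad\text{on }Z\cap\{\chi<1\}.$$

**Step 1. A staggered lattice of holes.** Put $M=24(C_0+1)$. Let $\beta\in(0,\frac12)$ be a constant, depending only on $F$ and $\gamma$, which is fixed below. Choose $T_1,\dots,T_N\in R^k$ so that each point of $R^k$ is within $\beta/2$ of some $T_i+M\mathbb Z^k$. Call the points

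$$(T_i+Mj,\ Mi+MNj'),\qquad 1\le i\le N,\quad j\in\mathbb Z^k,\quad j'\in\mathbb Z,$$

*centers*. Their mutual distances are at least $M$.

Write a center as $\mathbf e=(\epsilon t,c)/\kappa$, and let $h_{\mathbf e}$ be given by Proposition 4.1 for $(t,c)$. Take a smooth $\omega:R^{k+1}\to[0,1]$ which equals $1$ on $B(0,M/8)$, vanishes outside $B(0,M/3)$, and satisfies $|\nabla\omega|\le6/M$. Put

$$u_1=u+\sum_{\mathbf e}\omega\big((\epsilon F,u)/\kappa-\mathbf e\big)\,h_{\mathbf e},\qquad Y=(\epsilon F,u_1)/\kappa .$$

At most one term is nonzero at each point. Hence $u_1\in C^{1,1}$ and $|u_1-u|\le C_0\kappa$. On $Z$,

$$(5.2)\qquad |\nabla u_1|\le C(|\nabla u|+\epsilon)+C_0\tau,\qquad |p[u_1]-p[u]|\le\tfrac14|p[u]|+C_0\tau .$$

We claim that

$$(5.3)\qquad z\in Z,\quad\chi(z)=0,\quad|Y(z)-\mathbf e|\le\beta\quad\text{imply}\quad|p[u_1](z)|\ge\eta_0\tau/4 .$$

Indeed, $u_1=u+h_{\mathbf e}$ near such a point $z$. Lemma 3.1 gives $z'\in\Omega_\gamma$ with $F(z')=t$ and $|z'-z|\le\beta\kappa/(\gamma\epsilon)$. By (5.1), for small $\kappa$,

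$$|(u+h_{\mathbf e})(z')-c|\le\beta\kappa\big(1+(3+\sup|DF|)/\gamma\big).$$

Fix $\beta$ so that the right-hand side is at most $\eta_0\kappa/2$. Then (4.1) gives $|p[u+h_{\mathbf e}](z')|\ge\eta_0\tau/2$. Passing from $z'$ to $z$ changes this quantity by $O(\kappa)$, and (5.3) follows.

**Step 2. Expansion of the holes.** Let $\vartheta\ge0$ be a smooth, radial, radially nonincreasing function on $R^{k+1}$, supported in $B(0,\beta)$ and positive on $B(0,\beta/2)$. Put

$$\mathfrak m(T,U)=\sum_{\mathbf e}\vartheta((T,U)-\mathbf e),\qquad \Theta(T,U)=MN\,\frac{\int_0^U\mathfrak m(T,s)\,ds}{\int_0^{MN}\mathfrak m(T,s)\,ds}.$$

The denominator is positive for every $T$, by the choice of the $T_i$. The function $\Theta(T,U)-U$ is smooth and periodic in all variables. So it and its first two derivatives are bounded by $C$.

Let $U_\nu=M(\nu+\frac12)$, $\nu\in\mathbb Z$. Between two consecutive points $U_\nu$, the function $\partial_U\Theta(T,\cdot)$ is either zero or a single bump. This bump is supported in an interval of length at most $1$ and decreases away from its midpoint. Hence for every $(T,U)$ there is $\nu$ with $|U-U_\nu|\le M$ and

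$$(5.4)\qquad |\Theta(T,U)-\Theta(T,U_\nu)|\le\partial_U\Theta(T,U).$$

Define

$$u_2=\kappa\,\Theta(Y),\qquad w=(1-\chi^n)(u_2-u),\qquad \Gamma_\nu(t)=\kappa\,\Theta(\epsilon t/\kappa,U_\nu).$$

Then $w\in C^{1,1}$, $u_2-u=O(\kappa)$, and each $\Gamma_\nu$ is $C\epsilon$-Lipschitz. Where $\chi=1$ we have $\nabla\chi=0$, so $\nabla w=0$. On the rest of $Z$, (5.1) and (5.2) give $|\nabla w|\le C\epsilon+O(\tau)$ and $|p[w]|\le C\epsilon'+O(\tau)$. This proves (a).

**Step 3. The remaining critical values.** We have

$$(5.5)\qquad p[u+w]=(1-\chi^n)\,\partial_U\Theta(Y)\,p[u_1]+\chi^np[u]+n\chi^{n-1}(u-u_2)\,p[\chi].$$

Let $z$ be as in (b). If $\chi(z)=0$, then (5.3) and (5.5) give $\partial_U\Theta(Y(z))=O(\kappa^n)$.

If $\chi(z)>0$, then $|p[u](z)|>\epsilon'$. Take the inner product of (5.5) with $p[u]/|p[u]|$ and use (5.2). At $z$ we obtain

$$\tfrac12\epsilon'(1-\chi^n)\,\partial_U\Theta(Y)+\epsilon'\chi^n\le\kappa^{n+1}+O(\kappa)\chi^{n-1}.$$

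Thus $\chi(z)=O(\kappa)$, and again $\partial_U\Theta(Y(z))=O(\kappa^n)$.

In both cases (5.4) yields $(u+w)(z)=\Gamma_\nu(F(z))+O(\kappa^{n+1})$. Since $u$ is bounded, only $O(1/\kappa)$ indices $\nu$ occur. ■

*Proof of Theorem 2.1.* Let $\mathcal H^s_\infty(K)$ be the infimum of $\sum(\operatorname{diam}O_i)^s$ over countable open covers $\{O_i\}$ of $K$. If it vanishes, then $K$ has Hausdorff dimension at most $s$.

**Step 1. Reduction to a density statement.** Let $I\subset\{1,\dots,m\}$ have $k<m$ elements, let $g_I=(g_i)_{i\in I}$, and let $\gamma>0$. Define $K_{I,\gamma}(g,R)$ by (2.1), with the additional requirement $\liminf\operatorname{sur}Dg_I(z_i)\ge4\gamma$.

Given a sequence as in (2.1), we may assume that the Gram matrices $Dg(z_i)Dg(z_i)^*$ converge. The limit has some rank $k'\le k$, and it has a nonsingular principal submatrix of order $k'$. Hence $K_k(g,R)$ is covered by the sets $K_{I,1/j}(g,R)$ with $|I|\le k$ and $j\in\mathbb N$.

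By Baire's theorem it therefore suffices to prove that

$$\mathcal O=\{g\in\mathcal M_m:\ \mathcal H^s_\infty(K_{I,\gamma}(g,R))<\delta\}$$

is open and dense whenever $s>k=|I|$ and $\gamma,R,\delta>0$.

Suppose that $g^i\to g$, $c^i\in K_{I,\gamma}(g^i,R)$ and $c^i\to c$. A diagonal argument gives $c\in K_{I,\gamma}(g,R)$. So an open cover of $K_{I,\gamma}(g,R)$ also covers the corresponding set for every nearby map. Thus $\mathcal O$ is open.

**Step 2. Sorting by multipliers.** To prove density we may start with a $C^{1,1}$ map $g=(F,u_1,\dots,u_{m-k})$, where $F=g_I$. We shall change only $u=(u_1,\dots,u_{m-k})$.

For $Z\subset\Omega_{2\gamma}$, let $K(u,Z)$ be the set of limits of $(F,u)(z_i)$, where $z_i\in Z$ and $p[u_j](z_i)\to0$ for all $j$. As in Step 1, a strict upper bound for $\mathcal H^s_\infty(K(u,Z))$ persists under sufficiently small uniform changes of $u$ and of the $p[u_j]$ on $Z$. No smallness of the change in the multipliers is needed for this.

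Fix $\epsilon>0$. Let $D=k(m-k)$, and let $\ell=(\ell[u_j])_j$, with values in $R^D$, be formed from the original map $u$. Divide $R^D$ into the cubes $\epsilon(\alpha+[0,1]^D)$, $\alpha\in\mathbb Z^D$.

Let $Z_\alpha$ be the set of $z\in\Omega_{3\gamma}$ for which $\ell(z)$ lies in the cube with index $\alpha$. Let $Z'_\alpha$ be the set of $z\in\Omega_{2\gamma}$ for which $\ell(z)$ is within $\epsilon/3$ of this cube in the maximum norm. Only finitely many $Z_\alpha$ are nonempty, and we keep only these.

The set $Z_\alpha$ is at positive distance from the complement of $Z'_\alpha$. Choose a $C^{1,1}$ function $\varphi_\alpha:H\to[0,1]$ which equals $1$ on $Z_\alpha$ and vanishes outside $Z'_\alpha$. Color $\alpha$ by its class modulo $2$. There are $2^D$ colors, and sets $Z'_\alpha$ of the same color are disjoint.

**Step 3. The rounds.** We treat one color in each round. Suppose that after $r-1$ rounds each $\nabla u_j$ has changed by at most $A_{r-1}\epsilon$, where $A_0=0$. On $Z'_\alpha$ the current multiplier $\ell[u_j]$ is then within $C(1+A_{r-1})\epsilon$ of a constant vector. Here $C$ depends only on $F,\gamma,m$.

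For each $j$ and each $\alpha$ of the $r$th color, apply Lemma 5.1 to the current $u_j$ on $Z'_\alpha$. Use common values of $\epsilon'$ and $\kappa$, and an integer $n\ge2$ with $n(s-k)>m-k$. Denote the resulting functions by $w_{\alpha j}$, and replace $u_j$ by

$$u_j+\sum_\alpha\varphi_\alpha w_{\alpha j}.$$

This changes $u_j$ by $O(\kappa)$, and $p[u_j]$ by at most $C_1\epsilon'+O(\kappa)$. For small $\kappa$, the total change of $\nabla u_j$ is at most $A_r\epsilon$, where $A_r$ depends only on $F,\gamma,m,r$.

On $Z_\alpha$ we have $\varphi_\alpha=1$ and $\nabla\varphi_\alpha=0$. By Lemma 5.1(b), the new set $K(u,Z_\alpha)$ lies within $O(\kappa^n)$ of $O(\kappa^{-(m-k)})$ graphs of $O(1)$-Lipschitz maps over a fixed bounded subset of $R^k$. The neighborhood of each graph is covered by $O(\kappa^{-nk})$ balls of radius $\kappa^n$. Thus

$$\mathcal H^s_\infty(K(u,Z_\alpha))=O\big(\kappa^{\,n(s-k)-(m-k)}\big).$$

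Choose $\epsilon'$, and then $\kappa$, so small that:

- the sum of these quantities over the $r$th color is less than $2^{-D}\delta$;
- the corresponding strict inequalities for the earlier colors persist;
- $u$ changes in this round by at most $2^{-D}\epsilon$.

After $2^D$ rounds we have a $C^{1,1}$ map $\tilde g=(F,u)$ with $\sum_\alpha\mathcal H^s_\infty(K(u,Z_\alpha))<\delta$. The differences $\tilde g-g$ and $D\tilde g-Dg$ are bounded by $C\epsilon$, with $C$ independent of $\epsilon$.

A sequence defining a point of $K_{I,\gamma}(\tilde g,R)$ eventually lies in $\Omega_{3\gamma}$, so it has a subsequence in one set $Z_\alpha$. The Gram determinant of $\nabla F_1,\dots,\nabla F_k,\nabla u_j$ equals $\det(DF\,DF^*)\,|p[u_j]|^2$ and tends to zero along the sequence. Hence $p[u_j]\to0$ for every $j$. It follows that

$$K_{I,\gamma}(\tilde g,R)\subset\bigcup_\alpha K(u,Z_\alpha),$$

so $\tilde g\in\mathcal O$. Since $\epsilon$ is arbitrary, $\mathcal O$ is dense. ■

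## 6. PROOF OF THEOREM 2.2

Let $\mathcal G$ consist of the maps $g$ such that $g_I\in\mathcal F_{|I|}$ for every nonempty $I\subset\{1,\dots,m\}$. The projections $g\mapsto g_I$ are continuous and open, so $\mathcal G$ is an everywhere dense $G_\delta$ set. For $g_0\in\mathcal G$ put

$$\mathcal E=\bigcup_{I\ne\emptyset}\ \bigcup_{R\in\mathbb N}\{c\in R^m:\ c_I\in K_{|I|-1}(g_{0,I},R)\}.$$

By Theorem 2.1, each set in this countable union has dimension at most $(|I|-1)+(m-|I|)=m-1$.

Let $c_0,f_0,\phi,M$ be as in the theorem, and let $x_0$ be feasible for $(g_0,c_0)$. Put

$$M_0=\sup_{B(x_0,1)}f_0+M+1,$$

and choose an integer $R>|x_0|+2$ such that $\phi(R-1)>M_0$.

**Step 1. An error bound.** Since $c_0\notin\mathcal E$, there is $\eta>0$ with the following property. For each $x\in B(0,R)$, the set

$$I=\{i:\ |g_{0,i}(x)-c_{0,i}|\le\eta\}$$

is either empty or satisfies $\operatorname{sur}Dg_{0,I}(x)\ge\eta$.

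Take a small $\beta\in(0,\eta/4)$ and put $\alpha=\beta/(2m)$. Let $g,c$ be as in the theorem. Suppose that $|x|\le R-1$ and $0<\rho(x)\le\beta$. Then $I$ contains all equality indices and all violated inequalities. The other inequalities hold at $x$ with slack at least $\eta/2$.

Let $\bar c$ be obtained from $g_I(x)$ by replacing each violated component by $c_i$. Since $Dg_0$ is uniformly continuous on $B(0,R)$, for small $\beta$ we may apply Lemma 3.1 to $\Phi=g_I-\bar c$ and $A=Dg_{0,I}(x)$. We get a point $y$ with $g_I(y)=\bar c$ and

$$(6.1)\qquad |y-x|\le2\rho(x)/\eta\le1 .$$

For small $\beta$ the other inequalities remain valid at $y$, so $y$ is feasible. The choice of $\beta$ does not depend on $g$, $c$ or $x$. If $\rho(x)=0$, we take $y=x$.

**Step 2. The penalty coefficient.** Let $L$ be the sum of $M$ and a Lipschitz constant of $f_0$ on $B(0,R)$. Put

$$\lambda_0=\max\{(M_0-\phi(0))/\beta,\ 2(L+1)/\eta\}.$$

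Since $\rho(x_0)\le\beta$, Step 1 gives a feasible point in $B(x_0,1)$. Hence $\inf\psi_\lambda\le M_0-1$.

Let $\lambda\ge\lambda_0$ and $\psi_\lambda(x)\le\inf\psi_\lambda+\delta$. Then $\psi_\lambda(x)\le M_0$, which implies $|x|\le R-1$ and $\rho(x)\le\beta$. The feasible point $y$ of Step 1 satisfies

$$\psi_\lambda(x)-\delta\le\psi_\lambda(y)=f(y)\le f(x)+2L\rho(x)/\eta\le\psi_\lambda(x)-2\rho(x)/\eta .$$

Thus $f(y)\le\psi_\lambda(x)$ and $2\rho(x)/\eta\le\delta$. By (6.1), $|y-x|\le\delta$. ■
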